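# Recovering Disjoint Planted Cliques of Well-Separated Sizes

Claude

*Autonomous unpublished manuscript*

### A short proof of Sochinski's theorem

## Abstract

Sochinski showed that a spectral algorithm exactly recovers several disjoint cliques planted in an Erdős–Rényi graph, without knowing their sizes, provided those sizes are large and well separated. This paper gives a short proof for the same algorithm. We assume that $\ln(n)/n\le p\le 1/2$, that each clique has at least $400\sqrt{np}$ vertices, and that any two sizes differ by at least $400\sqrt{np}$. No further bound on the number of cliques is needed. The main difficulty is to bound the norm of a sparse random matrix. We prove that bound in full, using a polynomial framework of Fang and Meller, the Cauchy–Schwarz inequality, and the fact that the degrees of a graph sum to twice its number of edges. Beyond elementary linear algebra and probability, we quote only the inequalities of Weyl and Hoeffding.

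## 1 Main Results and Algorithms

Fix disjoint subsets $S_1,\dots,S_m$ of $\{1,\dots,n\}$, of sizes $k_1>\dots>k_m$. Form a graph $G$ by joining every two vertices that lie in the same $S_i$, and joining each remaining pair independently with probability $p$. The task is to recover the planted cliques $S_i$ from $G$ in polynomial time.

For one clique and $p=1/2$, Alon, Krivelevich and Sudakov [1] solved this problem at size $C\sqrt n$. They rounded an eigenvector to a set of vertices and then corrected the set by counting neighbors. Related spectral methods appear in [4, 17]. Sochinski [15] treated several cliques of unknown sizes and a range of $p$, using the following algorithm (Algorithm 2 there). We write $N(r)$ for the set of neighbors of $r$.

> **Algorithm 1** (Sochinski). Input: $G$, $p$ and $m$.
>
> 1. Form the matrix $B$ with $b_{xy}=1-p$ if $x=y$ or $xy$ is an edge, and $b_{xy}=-p$ otherwise.
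> 2. Compute its $m$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and corresponding unit eigenvectors $v_1,\dots,v_m$.
> 3. Set $\hat k_i=\lambda_i/(1-p)$.
> 4. Set $T_i=\{x: |(v_i)_x|\ge 1/(2\sqrt{\hat k_i})\}$.
> 5. Output the sets $Q_i=\{r: |N(r)\cap T_i|\ge 0.655\,\hat k_i\}$.

**Theorem 1.1.** *Let $\ln(n)/n\le p\le 1/2$. Suppose that the planted cliques are disjoint and that, with $k_{m+1}=0$,*
$$k_i-k_{i+1}\ge 400\sqrt{np}\qquad(1\le i\le m).$$
*If $n$ exceeds an absolute constant, then with probability at least $1-n^{-1/3}$, Algorithm 1 outputs $Q_i=S_i$ for every $i$.*

**Corollary 1.2.** *Let $\ln(n)/n\le p\le 1/2$. If a single clique of size at least $400\sqrt{np}$ is planted, then Algorithm 1 with $m=1$ recovers it with probability $1-o(1)$.*

Theorem 1.1 contains the main theorem of [15], with its absolute constant taken to be $C=400$. That theorem assumes $k_m\ge C\sqrt{np}$, the larger gaps $k_i-k_{i+1}\ge C\sqrt i\,\sqrt{np}$ for $i<m$, and an upper bound on $m$.

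*Note.* In the copy of [15] used here, the gap in the statement is printed with a nested radical, $C\sqrt{i\sqrt{np}}$. We read it as $C\sqrt i\,\sqrt{np}$, the form used in the proofs of Lemma 2.4 and Theorem 2.5 there. We make no claim for gaps of order $(np)^{1/4}$. The lower bound on $p$ appears in [15] both as $\ln(n)/n$ and as $\ln^5(n)/n$, and Theorem 1.1 covers both.

The simplification lies mainly in Theorem 2.1, which bounds the noise in $B$. Its framework is to let a random matrix act on vectors of low-degree polynomials, and to split this action into a raising operator, its adjoint and a remainder. We take that framework from Meller [12, Section 4], who builds on an argument of Fang [6]. We know Fang's work only through Meller's account. Our contribution is a splitting for Bernoulli entries in which every part is bounded by a degree sum. The remaining steps follow the outline of [1] and [15], and are also proved in full.

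Section 2 follows the algorithm step by step, Section 3 treats a single clique, and Section 4 compares the proof with earlier ones.

## 2 Proof of Theorem 1.1

Throughout, $n$ is sufficiently large, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We use two textbook inequalities.

- **Weyl** [11, Section 4.3]. The $i$-th largest eigenvalues of real symmetric $n\times n$ matrices $A$ and $B$ differ by at most $\|B-A\|$.
- **Hoeffding** [10]. If $Z$ is binomial with parameters $k$ and $p$, then $\mathbb P(Z\ge (p+t)k)\le e^{-2t^2k}$ for $t\ge0$.

### 2.1 Separating the cliques from the noise

Let $u_i=\mathbf 1_{S_i}/\sqrt{k_i}$ and $a_i=(1-p)k_i$, and put
$$A=\sum_{i=1}^m a_i\,u_iu_i^{T}.$$
The $u_i$ are orthonormal, so the eigenvalues of $A$ are $a_1>\dots>a_m$ followed by zeros.

Let $\Gamma$ be the set of unordered pairs of distinct vertices that do not lie in a common planted clique. Let $X$ be the symmetric matrix that agrees with $B$ on $\Gamma$ and is zero elsewhere. The entries $X_e$, $e\in\Gamma$, are independent. Each equals $1-p$ with probability $p$ and $-p$ otherwise. The matrix $B-A-X$ is diagonal with entries in $\{0,1-p\}$, so
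$$\|B-A\|\le\|X\|+1.\tag{1}$$

### 2.2 Bounding the noise

**Theorem 2.1.** *For every integer $q\ge1$,*
$$\mathbb E\operatorname{tr}X^{2q}\le nR^{2q},\qquad\text{where } R=2\sqrt{p(n+2q)}+\sqrt{2q}.$$

**Proof.** Put $\sigma=\sqrt{p(1-p)}$. For $F\subseteq\Gamma$, let $\chi_F=\prod_{e\in F}(X_e/\sigma)$. The factors are independent with mean $0$ and variance $1$, so the $\chi_F$ form an orthonormal basis for the functions of $G$. This is the usual $p$-biased Fourier basis [13, Section 8.4]. Both values of $X_e$ satisfy $X_e^2=\sigma^2+(1-2p)X_e$. Writing $F\pm e$ for $F$ with $e$ added or removed, we get
$$X_e\chi_F=\begin{cases}\sigma\chi_{F+e}, & e\notin F,\\ \sigma\chi_{F-e}+(1-2p)\chi_F, & e\in F.\end{cases}\tag{2}$$

Let $f$ be a vector in $\mathbb R^n$ depending on $G$, and expand its coordinates as $f_x=\sum_F f(x,F)\chi_F$. We use the inner product
$$\langle f,g\rangle=\mathbb E\,f^Tg=\sum_{x,F}f(x,F)\,g(x,F)$$
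and write $\|f\|_{L^2}$ for its norm. Say that $f$ has *degree at most $q$* if $f(x,F)=0$ whenever $|F|>q$.

Applying (2) to $(Xf)_x=\sum_y X_{xy}f_y$ gives
$$Xf=\sigma Uf+\sigma Lf+(1-2p)Df,\tag{3}$$
where
$$
\begin{aligned}
(Uf)(x,F)&=\sum_{y:\,xy\in F}f(y,F-xy),\\
(Lf)(x,F)&=\sum_{y:\,xy\in\Gamma\setminus F}f(y,F+xy),\\
(Df)(x,F)&=\sum_{y:\,xy\in F}f(y,F).
\end{aligned}
$$
The operator $L$ is the adjoint of $U$. Indeed, $\langle Uf,g\rangle$ and $\langle f,Lg\rangle$ both equal the sum of $f(y,F)\,g(x,F+xy)$ over all $x,y,F$ with $xy\in\Gamma\setminus F$.

Suppose that $f$ has degree at most $q$. Let $d_F(x)$ be the number of pairs in $F$ that contain $x$, so that $\sum_x d_F(x)=2|F|$. The sums defining $Df$ and $Uf$ have $d_F(x)$ terms. By Cauchy–Schwarz,
$$\|Df\|_{L^2}^2\le\sum_{x,F}d_F(x)\sum_y f(y,F)^2\le 2q\,\|f\|_{L^2}^2.$$
In the same way, substituting $H=F-xy$,
$$
\begin{aligned}
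\|Uf\|_{L^2}^2&\le\sum_{x,F}d_F(x)\sum_{y:\,xy\in F}f(y,F-xy)^2\\
&=\sum_{y,H}f(y,H)^2\sum_{x:\,xy\in\Gamma\setminus H}\bigl(1+d_H(x)\bigr)\\
&\le(n+2q)\,\|f\|_{L^2}^2.
\end{aligned}
$$
The vector $Lf$ also has degree at most $q$, so the last bound applies to it and gives
$$\|Lf\|_{L^2}^2=\langle f,ULf\rangle\le\sqrt{n+2q}\,\|f\|_{L^2}\|Lf\|_{L^2}.$$
Since $\sigma\le\sqrt p$ and $|1-2p|\le1$, these three estimates and (3) show that
$$\|Xf\|_{L^2}\le R\,\|f\|_{L^2}.\tag{4}$$

By (2), multiplication by $X$ raises the degree by at most one. We may therefore apply (4) $q$ times, starting from a constant coordinate vector $\mathbf e_x$. This gives
$$\mathbb E\operatorname{tr}X^{2q}=\sum_x\|X^q\mathbf e_x\|_{L^2}^2\le nR^{2q}.\qquad\square$$

**Lemma 2.2.** *With probability at least $1-n^{1-\ln4}$,*
$$\|B-A\|\le\delta,\qquad\text{where }\delta=8\sqrt{np}.\tag{5}$$

**Proof.** Take $q=\lceil\ln n\rceil$. Since $np\ge\ln n$, we have $R\le(2+\sqrt2+o(1))\sqrt{np}\le3.5\sqrt{np}$. As $\|X\|^{2q}\le\operatorname{tr}X^{2q}$, Markov's inequality gives
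$$\mathbb P(\|X\|>2R)\le n4^{-q}\le n^{1-\ln 4}.$$
Outside this event, (1) gives $\|B-A\|\le7\sqrt{np}+1\le\delta$. $\square$

### 2.3 Estimating the size of each clique

Since $1-p\ge1/2$, the hypothesis of Theorem 1.1 implies, with $a_{m+1}=0$,
$$a_i-a_{i+1}\ge25\delta\qquad(1\le i\le m).\tag{6}$$

**Lemma 2.3.** *If (5) holds, then $|\lambda_i-a_i|\le\delta$ and $|\hat k_i-k_i|\le0.04\,k_i$ for every $i\le m$.*

**Proof.** By Weyl's inequality and (6), $|\lambda_i-a_i|\le\delta\le a_i/25$. Now divide by $1-p$. $\square$

### 2.4 Rounding each eigenvector

**Lemma 2.4.** *If (5) holds, then $|T_i\triangle S_i|\le0.01\,k_i$ for every $i\le m$.*

**Proof.** We begin with the standard one-vector form of the Davis–Kahan argument [5]. Write $v_i=\alpha u_i+w$ with $w\perp u_i$. The sign of $v_i$ does not affect $T_i$, so assume $\alpha\ge0$.

The space $u_i^\perp$ is invariant under $A$. By (6) and Lemma 2.3, every eigenvalue of $A$ on this space is at distance at least $24\delta$ from $\lambda_i$. Hence
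$$24\delta\,\|w\|\le\|(\lambda_iI-A)w\|\le\|(\lambda_iI-A)v_i\|=\|(B-A)v_i\|\le\delta.$$
Thus $\|w\|\le1/24$ and $\alpha=\sqrt{1-\|w\|^2}\ge0.99$.

By Lemma 2.3, the cutoff defining $T_i$ lies between $0.49/\sqrt{k_i}$ and $0.52/\sqrt{k_i}$. The vector $\alpha u_i$ is at least $0.99/\sqrt{k_i}$ on $S_i$ and is zero elsewhere. Every $x\in T_i\triangle S_i$ therefore has $|w_x|\ge0.47/\sqrt{k_i}$. Summing squares,
$$|T_i\triangle S_i|\le\frac{k_i}{(0.47\cdot24)^2}\le0.01\,k_i.\qquad\square$$

### 2.5 Correcting the remaining errors

**Lemma 2.5.** *With probability at least $1-1/n$,*
$$|N(r)\cap S_i|\le0.6\,k_i\qquad\text{for every } i \text{ and every } r\notin S_i.\tag{7}$$

**Proof.** Fix $i$ and $r\notin S_i$. The cliques are disjoint, so no edge from $r$ to $S_i$ is planted. Thus $Z=|N(r)\cap S_i|$ is binomial with parameters $k_i$ and $p\le 1/2$.

If $p\ge n^{-1/2}$, then $k_i\ge400n^{1/4}$, and Hoeffding's inequality gives
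$$\mathbb P(Z>0.6k_i)\le e^{-0.02k_i}\le n^{-3}.$$
If $p<n^{-1/2}$, we use $k_i\ge400$ and a union bound over subsets of $S_i$ to get
$$\mathbb P(Z>0.6k_i)\le2^{k_i}p^{0.6k_i}\le(2n^{-0.3})^{k_i}\le n^{-3}.$$
There are at most $n^2$ pairs $(i,r)$, and the lemma follows. $\square$

**Proof of Theorem 1.1.** The events (5) and (7) hold together with probability at least $1-n^{1-\ln4}-n^{-1}\ge1-n^{-1/3}$. Assume both, and fix $i$. By Lemma 2.4 and (7),
$$
\begin{aligned}
r\in S_i&\ \Longrightarrow\ |N(r)\cap T_i|\ge0.99\,k_i-1\ge0.98\,k_i,\\
r\notin S_i&\ \Longrightarrow\ |N(r)\cap T_i|\le0.6\,k_i+0.01\,k_i=0.61\,k_i.
\end{aligned}
$$
By Lemma 2.3, the cutoff $0.655\,\hat k_i$ lies between $0.62\,k_i$ and $0.69\,k_i$. Therefore $Q_i=S_i$. $\square$

## 3 The Case of a Single Clique

When $m=1$, the size hypothesis of Theorem 1.1 says only that $k_1\ge400\sqrt{np}$, and Algorithm 1 is the one-clique algorithm of [15]. This proves Corollary 1.2.

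## 4 Conclusion

The proof in [15] relies on two substantial outside results. One is the perturbation theorem of O'Rourke, Vu and Wang [14], used there to estimate $k_i$. Its error terms account for the factor $\sqrt i$ in the gaps and for the restriction on $m$. Lemma 2.3 shows that Weyl's inequality suffices for this step.

The other is Vu's norm bound [16]. The estimate $\|X\|=O(\sqrt{np})$ is well known, but citing it leaves the hardest part of the theorem outside the proof. The earlier approaches to such bounds include the following.

1. Füredi and Komlós [8] and Vu [16] encode and count closed walks. Vu's bound requires $np$ to be at least of order $\ln^4 n$.
2. Feige and Ofek [7] reach $np$ of order $\ln n$ by the Kahn–Szemerédi method. This uses a net and separate analyses of light and heavy pairs of coordinates.
3. Hajek, Wu and Xu [9] give a short deduction by symmetrization, but it rests on Seginer's norm theorem.
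4. Bandeira and van Handel [2] compare walk counts with those of a smaller Gaussian matrix. They then use Slepian's lemma and Gaussian concentration, with a further reduction for non-Gaussian entries.
5. Benaych-Georges, Bordenave and Knowles [3] combine an Ihara–Bass formula with a count of nonbacktracking walks.
6. Meller [12], following Fang [6], is closest to our argument. He splits the operator according to whether a *vertex* is new, and bounds the remainder using a moment comparison for polynomials and a net. His constant depends on a moment-growth parameter that is unbounded for our entries as $p\to0$.

In (3) we split according to whether an *edge* is new. The identity $\sum_xd_F(x)=2|F|$ then controls all three terms. The argument needs no walk counting, net, symmetrization, Gaussian comparison or hypercontractivity.

It also keeps the leading constant $2$ in Vu's bound. If $np/\ln n\to\infty$, choose $q$ with $\ln n\ll q\ll np$. Then $R\le(2+o(1))\sqrt{np}$, and Theorem 2.1 gives $\mathbb P(\|X\|>(1+\varepsilon)R)\le n(1+\varepsilon)^{-2q}\to0$ for each fixed $\varepsilon>0$.

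Two questions are left for further work:

1. How far can the constant $400$, which we have not optimized, be lowered for this algorithm?
2. Can the decomposition (3) give an equally short analysis when the clique sizes differ by $o(\sqrt{np})$?

## References

[1] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms* 13 (1998), 457–466.

[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44 (2016), 2479–2506.

[3] F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

[4] A. Bhardwaj and V. Vu. Matrix perturbation: Davis–Kahan in the infinity norm. arXiv:2304.00328.

[5] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7 (1970), 1–46.

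[6] Y. Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405v1 (2026), as cited in [12].

[7] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27 (2005), 251–275.

[8] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica* 1 (1981), 233–241.

[9] B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. arXiv:1412.6156.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[11] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[12] R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522 (2026).

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

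[14] S. O'Rourke, V. Vu and K. Wang. Random perturbation of low rank matrices: Improving classical bounds. *Linear Algebra and its Applications* 540 (2018), 26–59.

[15] M. Sochinski. *Finding Planted Cliques in Erdős–Rényi Random Graphs: Improving previous methods and expanding applications*. Undergraduate honors thesis, University of Colorado Boulder, 2018. https://scholar.colorado.edu/honr_theses/1623

[16] V. Vu. Spectral norm of random matrices. *Combinatorica* 27 (2007), 721–736.

[17] V. Vu. A simple SVD algorithm for finding hidden partitions. arXiv:1404.3918.
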